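# When Does Private Normalized SGD Have a Phase Transition? A Sharp Threshold at Condition Number 7 + 4√3

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Tang model the private training of diffusion models by noisy normalized SGD (DP-NSGD) on smooth, strongly convex losses. They describe changes of exponent in their error bound as a phase transition in the step size. We ask whether the algorithm itself has a phase transition, and find a sharp threshold at condition number $7+4\sqrt3\approx13.93$. Below it there is none: in high dimension the iterates approach a Gibbs law at a unique self-consistent temperature, which gives the limiting error with its exact constant. At every larger condition number, there are losses whose limiting error is discontinuous in the step size, and losses on which the error depends on the initialization for $e^{\Omega(d)}$ steps. Both effects occur even when all records are identical.

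## 1 Introduction

Private training bounds each record's gradient and then adds Gaussian noise [1, 18]. Most analyses treat these as separate sources of error, a bias and a variance. In high dimension they interact. Noise enlarges the gradient, a larger gradient is scaled down more, and the weakened drift lets the noise carry the iterate further.

Huang and Tang [12] study the long-run Wasserstein distance between the loss of DP-NSGD and the optimal loss. For step size $\eta=d^{-\theta}$, their upper bound changes exponent at $\theta=1$ and at $\theta=1/2$. An upper bound cannot show that anything abrupt happens to the algorithm, and strong convexity suggests that nothing should.

This paper asks the question directly. *On a smooth, strongly convex loss, can an arbitrarily small relative change of step size change the long-run error by a fixed factor, once the dimension is large?*

### 1.1 Our Contributions

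We show that this can happen when the condition number $\kappa$ exceeds
$$\kappa_*=7+4\sqrt3,$$
and cannot happen when $\kappa<\kappa_*$. The result below the threshold needs no quadratic, product or symmetric structure. It rests on a Lyapunov function that combines relative entropy with Wasserstein distance and works up to $\kappa_*$ exactly. Table 1 summarizes the results, and Appendix A compares them with earlier work.

| | $\kappa<\kappa_*$, every loss | $\kappa>\kappa_*$, suitable losses |
|---|---|---|
| limiting error | exact formula, no jumps in $\eta$ | jumps at a critical $\eta$ |
| steps to forget the initialization | $O(d\log d)$ | $e^{\Omega(d)}$ |

Table 1: Behavior for $\eta\asymp d^{-\theta}$, $0<\theta<1$, from an initial distance $O(\eta d)$.

## 2 Preliminaries

### 2.1 The Training Objective and Its Gibbs Laws

Following [12], we view the denoising objective of [11] as an empirical risk $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with minimizer $x^*$ and minimum $f^*$. Its Gibbs law at inverse temperature $\beta$ is $\pi_\beta\propto e^{-\beta f}$.

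We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random vectors. The Wasserstein-2 distance is $W_2$, and relative entropy is $\mathrm{KL}$.

### 2.2 The Private Algorithm

**Definition 1** (DP-NSGD [18]). *Given $\eta,r,\sigma>0$ and a point $\tilde x_0$, set*
$$\tilde x_{k+1}=\tilde x_k-\eta\big(N_r(\nabla f_{i_k}(\tilde x_k))+z_k\big),\qquad N_r(v)=\frac{v}{r+|v|},$$
*where the $i_k$ are uniform on $\{1,\dots,n\}$, the $z_k$ are $\mathcal N(0,\sigma^2I_d)$, and all are independent.*

The usual privacy accounting [1] does not involve $\eta$. Runs of equal length that differ only in step size therefore carry the same guarantee.

## 3 Main Result

The error studied in [12] is $W_2(f(\tilde x_k),f^*)=\|f(\tilde x_k)-f^*\|$. We make two assumptions.

**Assumption 2** (Smoothness and strong convexity). *The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We put $\kappa=L/\mu$.*

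In [12] this is required of every $f_i$. We need it only for the average.

**Assumption 3** (Bounded gradient variance). *For all $x$, $\frac1n\sum_i|\nabla f_i(x)-\nabla f(x)|^2\le\varsigma^2$.*

This replaces the uniform bounds on uncentered gradient moments in [12], which a strongly convex function on $\mathbb R^d$ cannot satisfy.

Define a length scale and a small parameter by
$$\ell=\frac{\eta\sigma^2d}{2},\qquad \varepsilon=\frac{1+\sqrt2/\sigma}{\sqrt d}+\frac{\varsigma}{\sqrt{\mu L}\,\ell}.$$
Throughout, we assume $r\le\sqrt{\mu L}\,\ell$. If $\eta\asymp d^{-\theta}$ with $\theta<1$ and the other parameters are fixed, this holds for large $d$, and $\varepsilon\to0$.

We compare the algorithm with a process in which the gradient norm is replaced by its root mean square:
$$dX_t=-\ell\,\frac{\nabla f(X_t)}{r+\|\nabla f(X_t)\|}\,dt+\ell\sqrt{2/d}\;dB_t. \tag{1}$$
One unit of time corresponds to $\sigma^2d/2$ iterations. The law $\pi_\beta$ is stationary for (1) exactly when
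$$\beta\big(r+\|\nabla f\|_{L^2(\pi_\beta)}\big)=\frac{2}{\eta\sigma^2}. \tag{2}$$

In the next two statements, $c,C>0$ depend only on $\kappa$.

**Lemma 4** (Main Lyapunov Lemma). *Let Assumption 2 hold with $\kappa<\kappa_*$, and let $\beta$ solve (2). Let $\nu_t$ be the law of (1), started from a nondegenerate Gaussian. Then*
$$\Phi_t=\frac{\beta^{-1}\mathrm{KL}(\nu_t\,|\,\pi_\beta)+\sqrt{\mu L}\;W_2^2(\nu_t,\pi_\beta)}{\sqrt{\mu L}\,\ell^2}$$
*is nonincreasing, and $\Phi_t\le\exp(4\sqrt{\Phi_0}-ct)$.*

A coupling transfers this to the algorithm.

**Theorem 5** (No transition below the threshold). *Let Assumptions 2 and 3 hold with $\kappa<\kappa_*$. Then (2) has a unique solution $\beta$. Put $\mathcal E(\eta)=\int(f-f^*)\,d\pi_\beta$.*

*(a) The function $\log\mathcal E$ is $C$-Lipschitz in $\log\eta$.*

*(b) If $\varepsilon\le c$ and $k\ge C\sigma^2d\,\big(\log(1/\varepsilon)+|\tilde x_0-x^*|/\ell\big)$, then*
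$$W_2(\tilde x_k,\pi_\beta)\le C\varepsilon^c\ell,\qquad \|f(\tilde x_k)-f^*-\mathcal E(\eta)\|\le C\varepsilon^c\,\mathcal E(\eta).$$
*In particular, $W_2(f(\tilde x_k),f^*)=(1+O(\varepsilon^c))\,\mathcal E(\eta)$.*

For example, if $f$ is quadratic with Hessian $H$ and $r=o(\mu\ell)$, then $\mathcal E(\eta)\sim\eta^2\sigma^4d\operatorname{tr}(H)/8$.

**Theorem 6** (A transition above the threshold). *Fix $L/\mu>\kappa_*$, $r,\sigma>0$, $\varsigma\ge0$ and $\theta\in(0,1)$. Write $\eta=2\tau\sigma^{-2}d^{-\theta}$. For each of (a) and (b) there is a sequence of losses $f=f^{(d)}$ satisfying Assumption 2 for which the statement holds, for all datasets with average $f$ that satisfy Assumption 3.*

*(a) There are $\tau_*>0$ and an increasing function $\phi$ with $\phi(\tau_*-)<\phi(\tau_*+)$ such that, for every $\tau\ne\tau_*$ and all initial points,*
$$\lim_{d\to\infty}\lim_{k\to\infty}\frac{W_2(f(\tilde x_k),f^*)}{d^{2-2\theta}}=\phi(\tau).$$

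*(b) For every $\tau$ in some open interval, there are levels $0<\phi_-<\phi_+$ and initial points $\tilde x_0^\pm$ with the following property. For each $\delta>0$ there is $c>0$ such that, for large $d$,*
$$\Pr\Big[\max_{k\le e^{cd}}\Big|\frac{f(\tilde x_k^\pm)-f^*}{d^{2-2\theta}}-\phi_\pm\Big|>\delta\Big]\le e^{-cd}.$$
*For large $\kappa$, one can have $\phi_+/\phi_-\ge c_0\kappa$ with $c_0>0$ universal.*

We may take $f_i=f$ for all $i$, so neither sampling noise nor disagreement between records causes the transition. The loss giving the ratio $c_0\kappa$ is a quadratic plus a soft ellipsoidal constraint; see (13).

For every fixed $\kappa$, the limiting error is $O(d^{2-2\theta})$ throughout $0<\theta<1$, by Lemma 8 below. The transition is thus a jump in the leading constant, and it can be placed at any $\theta$ in this range.

Both theorems also hold for clipped DP-SGD, with $\max(r,u)$ replacing the denominator $r+u$ everywhere. The proofs use only that the denominator is nondecreasing and 1-Lipschitz in $u$, that it lies between $\max(r,u)$ and $r+u$, and that $u$ divided by it is nondecreasing. All proofs are in Appendix B.

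## 4 Conclusion

Normalization and privacy noise together can produce a first-order phase transition on a smooth, strongly convex loss, and the critical condition number is $7+4\sqrt3$. Below it, a scalar equation determines the long-run error. We have not settled the boundary case $\kappa=\kappa_*$, optimized the exponent in Theorem 5, or found the largest possible jump in Theorem 6(a). As in [12], strong convexity excludes general neural score models.

# A Literature Review

Convergence bounds for DP-NSGD appear in [18] and [12], and [13] determines the order of the bias caused by clipping stochastic gradients. Two recent works give finer descriptions. Bombari et al. [6] derive exact high-dimensional dynamics for one pass of clipped private descent on Gaussian linear regression. Compagnoni et al. [8] derive diffusion models and stationary laws for private optimizers. They work in a regime where sampling noise dominates the gradient norm, so the normalizing factor is treated as constant and the feedback studied here is absent. For one record, DP-NSGD is a rescaling of the tamed Langevin algorithm [7], whose accuracy is usually analyzed when taming is a small perturbation. To our knowledge, the exact limit for general losses, the phase transition and the threshold are new.

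Several of our tools are borrowed. Phase transitions of mean-field diffusions are classical for double-well potentials [10]. The comparison with (1) adapts the coupling method of [17]. The dissipation term $\operatorname{tr}(q+q^{-1}-2I)$ in Lemma 7 was exploited by Bolley, Gentil and Guillin [5] for linear Fokker–Planck equations. Combining quadratic inequalities for gradients into a Lyapunov function follows the control-theoretic approach of [14]. Locating limits of stationary laws through Poincaré recurrence is standard in stochastic approximation [3].

# B Detailed Proofs

Translate so that $x^*=0$ and $f^*=0$. In B.1 and B.2, constants depend only on $\kappa$, and we rescale:
$$y=\frac x\ell,\qquad F(y)=\frac{f(\ell y)}{\sqrt{\mu L}\,\ell^2},\qquad \rho=\frac r{\sqrt{\mu L}\,\ell}\le1,\qquad h=\frac2{\sigma^2d}\le\varepsilon^2.$$
Define $F_i$ likewise. The Hessian of $F$ exists almost everywhere and has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The gradient variance is at most $\varepsilon^2$. With standard Gaussian vectors $\zeta_k$, the algorithm and (1) become
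$$y_{k+1}=y_k-hN_\rho(\nabla F_{i_k}(y_k))+\sqrt{2h/d}\,\zeta_k,$$
$$dY_t=-\frac{\nabla F(Y_t)}{\rho+G_t}\,dt+\sqrt{2/d}\,dB_t,\qquad G_t=\|\nabla F(Y_t)\|.$$
The drift of $Y$ is a Lipschitz map on $L^2$, so Picard iteration gives a unique solution.

Write the Gibbs law as $\pi\propto e^{-dF/T}$ and put $\bar G=\|\nabla F\|_{L^2(\pi)}$. Equation (2) becomes $T=\rho+\bar G$. Integration by parts gives
$$\bar G^2=\frac Td\int\operatorname{tr}\nabla^2F\,d\pi\in[T\kappa^{-1/2},T\kappa^{1/2}].$$
A solution therefore exists by continuity, and every solution has $T$, $\bar G$ and $\int F\,d\pi$ in $[c,C]$. Fix one.

We use three standard facts.

* **(F1)** The optimal transport map between two positive, locally Hölder densities on $\mathbb R^d$ is a $C^1$ diffeomorphism [9, Corollary 5]. Its Jacobian is symmetric and positive definite.
* **(F2)** Consider a diffusion with constant nondegenerate noise, a nondegenerate Gaussian initial law, and a drift that is continuous in time and uniformly Lipschitz in space. Its laws $\nu_t$ have positive, locally Hölder densities, and their Fisher information is integrable on bounded time intervals [4, Chapters 6–8].
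* **(F3)** Write the Fokker–Planck equation of such a diffusion as $\partial_t\nu_t+\operatorname{div}(\nu_tv_t)=0$, and let $M_t$ be the optimal map from $\pi$ to $\nu_t$. Then $W_2^2(\nu_t,\pi)$ and $\mathrm{KL}(\nu_t|\pi)$ are locally absolutely continuous. Their derivatives are $2\int(y-M_t^{-1}(y))\cdot v_t\,d\nu_t$ and $\int\nabla\log(\nu_t/\pi)\cdot v_t\,d\nu_t$, almost everywhere [2, Sections 8.3, 8.4, 10.1 and 10.4].

## B.1 Proof of Lemma 4

Let $\nu$ have a positive, locally Hölder density, finite second moment and finite Fisher information. Take $X\sim\pi$ and $Y=M(X)\sim\nu$, with $M$ the optimal map. Define the random vectors
$$\xi=Y-X,\quad \bar g=\nabla F(X),\quad g=\nabla F(Y),\quad \Delta=g-\bar g,\quad s=-\tfrac Td\nabla\log\nu(Y),$$
and set
$$G=\|g\|,\qquad \omega=\frac{\rho+\bar G}{\rho+G},\qquad P=\frac{1-\omega}2,\qquad V=s-\omega g.$$
Finally, put $\gamma=4-\kappa^{1/2}-\kappa^{-1/2}$. Then $\gamma>0$ exactly when $\kappa<\kappa_*$.

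**Lemma 7.** *If $\kappa\le\kappa_*$, then*
$$2\langle\xi+Pg,V\rangle\le-\frac{\gamma\omega}{3\sqrt\kappa}\|\xi\|^2.$$

*Proof.* **Step 1: an inequality from the transport map.** For a locally Lipschitz field $\psi\in L^2(\nu)$ with nonnegative divergence,
$$\langle s,\psi(Y)\rangle=\tfrac Td\,\mathbb E\operatorname{div}\psi(Y).$$
To see this, integrate by parts against cutoffs increasing to one and use monotone convergence. The same identity holds under $\pi$, with $\bar g$ in place of $s$.

Apply it under $\pi$ to the identity map, $M$ and $\nabla F\circ M$. Apply it under $\nu$ to the identity map, $M^{-1}$ and $\nabla F$. With $q=\nabla M(X)$, $H=\nabla^2F(Y)$ and $\mathsf E=\frac Td\,\mathbb E\operatorname{tr}$, this gives
$$\langle\bar g,\xi\rangle=\mathsf E(q-I),\quad \langle s,\xi\rangle=\mathsf E(I-q^{-1}),\quad \langle\bar g,g\rangle=\mathsf E(Hq),\quad \langle s,g\rangle=\mathsf EH.$$
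We claim that
$$\langle\bar g-s,\xi+Pg\rangle-P\langle\bar g,\xi\rangle+\tfrac12P^2\langle\bar g,g\rangle\ge0. \tag{3}$$
Compute the traces in an eigenbasis of $q$, with eigenvalues $q_j>0$. The left side of (3) is
$$\frac Td\,\mathbb E\sum_j\Big[\frac{(q_j-1)^2}{q_j}+(H_{jj}-1)(q_j-1)P+\frac{H_{jj}q_j}{2}P^2\Big].$$
Each bracket is a quadratic form in $(q_j-1,P)$, and it is nonnegative if $(H_{jj}-1)^2\le2H_{jj}$. This condition says $H_{jj}\in[2-\sqrt3,2+\sqrt3]$, which holds because $\kappa\le\kappa_*$.

Put $w=(1-P)\bar g-\omega g$. Since $V=(\bar g-\omega g)-(\bar g-s)$, inequality (3) yields
$$2\langle\xi+Pg,V\rangle\le2\langle\xi,w\rangle+2P\langle g,\bar g-\omega g\rangle+P^2\langle g,\bar g\rangle. \tag{4}$$

**Step 2: eliminating $\xi$.** The co-coercivity inequality for smooth, strongly convex functions gives $\|\Delta\|^2+\|\xi\|^2\le(4-\gamma)\langle\Delta,\xi\rangle$. Equivalently,
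$$\|\xi-2\Delta\|^2\le3\|\Delta\|^2-\gamma\langle\Delta,\xi\rangle.$$
By Young's inequality,
$$\begin{aligned}2\langle\xi,w\rangle&\le4\langle\Delta,w\rangle+\frac\omega3\|\xi-2\Delta\|^2+\frac3\omega\|w\|^2\\&\le\frac1\omega\langle\omega\Delta+w,\;\omega\Delta+3w\rangle-\frac{\gamma\omega}3\langle\Delta,\xi\rangle.\end{aligned}$$
Because $\omega=1-2P$, the two factors are
$$\omega\Delta+w=P\bar g,\qquad \omega\Delta+3w=(2-P)\bar g-2\omega g.$$
Substitute into (4). The terms $\pm2P\langle g,\bar g\rangle$ cancel. Bounding $P^2\langle g,\bar g\rangle$ by $P^2G\bar G$ and writing $u=\omega G/\bar G$, we obtain
$$2\langle\xi+Pg,V\rangle\le-\frac{\bar G^2}\omega\,P(u-1)(2u+2-P)-\frac{\gamma\omega}3\langle\Delta,\xi\rangle.$$

**Step 3: signs.** Both $P$ and $u-1$ are nondecreasing functions of $G$ that vanish at $G=\bar G$. Hence $P(u-1)\ge0$. Since $P<1/2$, the first term is nonpositive. Strong convexity gives $\langle\Delta,\xi\rangle\ge\kappa^{-1/2}\|\xi\|^2$, which finishes the proof. □

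From $|G-\bar G|\le\|\Delta\|\le\sqrt\kappa\|\xi\|$ we also have
$$\|2Pg\|=\frac{|G-\bar G|\,G}{\rho+G}\le\sqrt\kappa\|\xi\|,\qquad \omega\ge\frac c{1+\|\xi\|}. \tag{5}$$

Now take $\nu=\nu_t$. In the rescaled variables, $\Phi=\frac Td\mathrm{KL}(\nu|\pi)+\|\xi\|^2$, and the velocity in (F3) is $V/T$. Since $g-s=2Pg-V$, for almost every $t$ we have
$$T\dot\Phi=\langle g-s+2\xi,V\rangle=-\|V\|^2+2\langle\xi+Pg,V\rangle\le-\|V\|^2-c\,\omega\|\xi\|^2.$$
The Bakry–Émery logarithmic Sobolev inequality gives $\frac Td\mathrm{KL}(\nu|\pi)\le\frac{\sqrt\kappa}2\|g-s\|^2$. By (5), it follows that $\Phi\le C(\|V\|^2+\|\xi\|^2)$, and then that
$$\dot\Phi\le-\frac{c\,\Phi}{1+\sqrt\Phi}.$$
Thus $\log\Phi+2\sqrt\Phi$ decreases at rate at least $c$ while $\Phi>0$. Hence $\Phi_t\le\Phi_0e^{2\sqrt{\Phi_0}-ct}\le e^{4\sqrt{\Phi_0}-ct}$. □

## B.2 Proof of Theorem 5

For $a,b\in\mathbb R^d$ and $G>0$, adding and subtracting $a/(\rho+G)$ gives
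$$\Big|N_\rho(a)-\frac b{\rho+G}\Big|\le\frac{\big||a|-G\big|+|a-b|}{\rho+G}\le\frac{2|a-b|+\big||b|-G\big|}{G}. \tag{6}$$
The next two lemmas hold for every $\kappa$, provided $\varepsilon\le1$.

**Lemma 8.** *There are $a,c,C>0$ such that $\mathbb Ee^{a|y_k|}\le e^{a(1+|y_0|)-ckh}+C$.*

*Proof.* For $|y|\ge1$ we have $y\cdot N_\rho(\nabla F(y))\ge|y|/(2\kappa)$. By (6) with $G=|\nabla F(y)|$, replacing $F$ by a random $F_i$ changes the expectation of the left side by at most $2\sqrt\kappa\,\varepsilon$. So one step from any $y$ to $y'$ satisfies
$$\mathbb E|y'|^2-|y|^2\le h(C-|y|/\kappa).$$
Let $U(y)=\sqrt{1+|y|^2}$ and $Z=U(y')-U(y)$. Concavity of the square root gives $\mathbb EZ\le h(C-|y|/\kappa)/(2U(y))$. This is at most $Ch$ everywhere, and at most $-ch$ outside a fixed ball.

Also $|Z|\le h+\sqrt{2h/d}\,|\zeta|$, so $\mathbb EZ^2e^{|Z|}\le Ch$. Thus $\mathbb Ee^{aZ}\le1+a\mathbb EZ+Ca^2h$ for $0<a\le1$. Choosing $a$ small gives
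$$\mathbb Ee^{aU(y')}\le(1-ch)e^{aU(y)}+Ch. \tag{7}$$
Iterating proves the lemma. □

**Lemma 9.** *Let $y_0=y$ and $Y_0\sim\mathcal N(y,\varepsilon^2I/d)$. Then $W_2(y_j,Y_{jh})\le C\varepsilon e^{Cjh}$ for all $j$.*

*Proof.* Itô's formula gives $\frac d{dt}\|Y_t\|^2\ge2-2\|Y_t\|$, so $\|Y_t\|^2\ge\min(t,1/4)$. Since $G_t\ge\kappa^{-1/2}\|Y_t\|$,
$$\int_0^tG_u^{-1}\,du\le C(1+t). \tag{8}$$

Next we show that $|\nabla F(Y_t)|$ concentrates. The function $G_t$ is deterministic and $F$ is convex. Each step of a fine Euler scheme for $Y$ is therefore a 1-Lipschitz map followed by Gaussian convolution. Such maps do not increase the Poincaré constant, and that constant is subadditive under convolution. In the limit, $Y_t$ has Poincaré constant at most $(\varepsilon^2+2t)/d$. Hence
$$\big\||\nabla F(Y_t)|-G_t\big\|^2\le2\operatorname{Var}|\nabla F(Y_t)|\le C\varepsilon^2(1+t).$$

Drive the algorithm by the increments of $B$, and let $e_k=\|y_k-Y_{kh}\|$, so that $e_0=\varepsilon$. For $t\in[kh,(k+1)h]$,
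$$\|\nabla F_{i_k}(y_k)-\nabla F(Y_t)\|\le\varepsilon+\sqrt\kappa\,(e_k+h+\sqrt{2h}).$$
By (6), for $k<j$,
$$e_{k+1}\le e_k+C\big(e_k+\varepsilon\sqrt{1+jh}\big)\int_{kh}^{(k+1)h}G_t^{-1}\,dt.$$
The discrete Grönwall inequality and (8) complete the proof. □

**Uniqueness and part (a).** Let $\nu\propto e^{-dF/T'}$ correspond to any solution of (2) for a step size $\eta'$, expressed in the variables rescaled for $\eta$. Then $(\rho+G)/T'=\eta/\eta'$ and $s=(T/T')g$. Therefore $V=(\eta/\eta'-1)\,\omega g$. Lemma 7, the Cauchy–Schwarz inequality and (5) give
$$\|\xi\|\le\frac{C\|V\|}\omega\le C\,|\eta/\eta'-1|\,(1+\|\xi\|).$$
Taking $\eta'=\eta$ proves uniqueness. For $\eta'$ close to $\eta$, we get $\|\xi\|\le C|\eta/\eta'-1|$, and the same bound follows for $|\int F\,d\nu-\int F\,d\pi|$. Since $\int F\,d\pi\ge c$, part (a) follows.

**Part (b).** Put $\Lambda=\log(1/\varepsilon)$. The normalizing constant of $\pi$ is at most that of a Gaussian with covariance $T\sqrt\kappa\,I/d$. For the initial law $\nu_0$ of Lemma 9, this gives
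$$\frac Td\mathrm{KL}(\nu_0|\pi)\le\frac{\sqrt\kappa}2(|y|^2+\varepsilon^2)+\frac T2\log\frac{T\sqrt\kappa}{\varepsilon^2}.$$
Hence $\Phi_0\le C(1+|y|^2+\Lambda)$.

Let $j=\lceil c_1\Lambda/h\rceil$, and condition on $y_{k-j}=y$ with $|y|\le c_2\Lambda$. By Lemmas 4 and 9, the $W_2$ distance from the conditional law of $y_k$ to $\pi$ is at most
$$C\varepsilon e^{Cc_1\Lambda}+\exp\big(C(1+c_2\Lambda+\sqrt\Lambda)-cc_1\Lambda\big).$$
Choose $c_1$ small, and then $c_2$ much smaller. The bound becomes $C\varepsilon^c$.

By Lemma 8 and the hypothesis on $k$, both $y_{k-j}$ and $y_k$ have bounded exponential moments. The event $|y_{k-j}|>c_2\Lambda$ thus has probability at most $C\varepsilon^c$. By Cauchy–Schwarz, it contributes at most $C\varepsilon^{c/2}$ to the squared transport cost. After decreasing $c$, we have $W_2(y_k,\pi)\le C\varepsilon^c$.

Finally, couple $y_k$ optimally with $X\sim\pi$. The law $\pi$ is log-concave with bounded second moment, so its sixth moment is bounded. Then
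$$\|F(y_k)-F(X)\|^2\le\kappa\,\mathbb E\big[(|y_k|+|X|)^3\,|y_k-X|\big]\le C\varepsilon^c.$$
The Poincaré inequality for $\pi$ gives $\operatorname{Var}F(X)\le C/d$. Since $\mathbb EF(X)\ge c$, undoing the rescaling proves (b). □

## B.3 Proof of Theorem 6

Constants may now depend on all fixed parameters, but not on $d$.

### Reduction to a planar system

Split $x=(x^1,x^2)$ into blocks of dimensions $d_1,d_2$, where $d_j/d\to\alpha_j>0$. With $R=d^{1-\theta}$, take
$$f^{(d)}(x)=R^2\,\Psi(|x^1|/R,\;|x^2|/R).$$
Call $\Psi:\mathbb R^2\to\mathbb R$ *admissible* if it satisfies Assumption 2, vanishes at $0$, and is even in each variable. In that case $\Psi-\frac\mu2|a|^2$ and $\frac L2|a|^2-\Psi$ are convex, and they are nondecreasing in each variable on the positive quadrant. Their compositions with the block norms are convex, so $f^{(d)}$ satisfies Assumption 2.

Let $S(a)=\alpha_1\log a_1+\alpha_2\log a_2$. The radii $a_j=|x^j|/R$ will be governed by
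$$\dot a=-\frac{\nabla\Psi(a)}{|\nabla\Psi(a)|}+\tau\nabla S(a),\qquad a\in(0,\infty)^2. \tag{9}$$
With $u=\nabla\Psi/|\nabla\Psi|$, the Jacobian of this locally Lipschitz field is, almost everywhere,
$$-|\nabla\Psi|^{-1}(I-uu^\top)\nabla^2\Psi+\tau\nabla^2S. \tag{10}$$
Its trace is negative. A *sink* will mean an equilibrium near which the field is $C^1$ and at which both eigenvalues of (10) have negative real part.

**Lemma 10.** *Let $\Psi$ be admissible.*

*(i) If (9) has exactly one equilibrium $a$, the double limit in Theorem 6(a) equals $\Psi(a)$.*

*(ii) If $a$ is a sink, a run started with radii $a$ satisfies the probability bound in Theorem 6(b), with level $\Psi(a)$.*

*Proof.* Here put $y=x/R$, $h=\eta/R=2\tau/(\sigma^2d)$ and $b_j=|y^j|^2$. Let $N$ be the sampled normalized gradient. One step changes $b$ by $h\Xi$, where
$$\Xi_j=-2y^j\cdot N^j+h|N^j|^2+2\sigma(y^j-hN^j)\cdot\zeta^j+\frac{2\tau}d|\zeta^j|^2.$$
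By (6) and $|\nabla\Psi(a)|\ge\mu|a|$, replacing $N$ by $\nabla f/|\nabla f|$ changes the mean of the first term by $O((r+\varsigma)/R)$. So, uniformly in $y$,
$$\mathbb E[\Xi_j\mid y]=\mathsf v_j(b)+o(1),\qquad \mathsf v_j(b)=2\tau\alpha_j-\frac{2a_j\partial_j\Psi(a)}{|\nabla\Psi(a)|}. \tag{11}$$
The field $\mathsf v$ is (9) in the coordinates $b_j=a_j^2$, and it extends continuously to the closed quadrant. Moreover, $\mathbb E[|\Xi|^2\mid y]\le C(1+|b|)$, and $\Xi$ has a uniformly bounded exponential moment while $b$ stays in a bounded set.

(i) The chain has a positive continuous transition density and satisfies (7) for large $d$. By Harris's theorem [15], it converges in total variation to a unique invariant law. Lemma 8 gives convergence of all moments, with bounds uniform in $d$.

Let $m$ be a limit point of the invariant laws of $b$ as $d\to\infty$. Stationarity, Taylor's formula and (11) give
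$$\int\mathsf v\cdot\nabla\psi\,dm=0$$
for all smooth $\psi$ with bounded first and second derivatives.

Since $\mathsf v_j\ge2\tau\alpha_j-2\sqrt{b_j}$, the component $\mathsf v_j$ is positive in a strip along $b_j=0$. Take $\psi$ to be a function of $b_j$ that increases in this strip and is constant beyond it. This shows that $m$ gives the strip no mass.

Away from the axes $\mathsf v$ is locally Lipschitz, so $m$ is invariant under its flow [2, Proposition 8.1.8]. By Poincaré recurrence, $m$-almost every point is recurrent. By Poincaré–Bendixson theory, a recurrent point of a planar flow is an equilibrium or is periodic. The divergence theorem excludes periodic orbits, because (10) has negative trace. Thus $m$ is the point mass at the equilibrium, and uniform integrability proves (i).

(ii) Let $b^*$ correspond to the sink. Choose a positive definite matrix $\mathsf M$ whose quadratic form is a strict Lyapunov function for the linearization, and put
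$$W(b)=\sqrt{1+(b-b^*)^\top\mathsf M(b-b^*)}-1.$$
This function has bounded first and second derivatives. Fix a small $\delta'>0$. By (11), for large $d$, the expected increment of $W/h$ is at most $-c$ on $\{\delta'\le W\le2\delta'\}$. The increment itself is at most $C|\Xi|$ in absolute value.

For a small fixed $\lambda>0$, it follows that $e^{\lambda W/h}$ does not increase in conditional mean on this annulus. From $\{W<\delta'\}$, its mean after one step is at most $Ce^{\lambda\delta'/h}$. Stopping at the first exit from $\{W\le2\delta'\}$ gives
$$\Pr[\text{exit by step }k]\le(1+Ck)\,e^{-\lambda\delta'/h}.$$
Since $1/h\asymp d$ and $\Psi$ is continuous, (ii) follows. □

For $t\in\mathbb R$, let $a(t)$ be the unique minimizer of the strictly convex function $\Psi-e^tS$ on the open quadrant, and put $J(t)=|\nabla S(a(t))|$.

**Lemma 11.** *The equilibria of (9) are the points $a(t)$ with $\tau J(t)=1$. The function $\Psi(a(t))$ is strictly increasing. If $\Psi$ is smooth, an equilibrium with $J'(t)<0$ is a sink.*

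*Proof.* The first claim follows because $a(t)$ is characterized by $\nabla\Psi=e^t\nabla S$. This equation also shows that distinct $t$ give distinct points. For $t<t'$, adding the two strict optimality inequalities gives $S(a(t'))>S(a(t))$. Optimality at $t$ then gives $\Psi(a(t'))>\Psi(a(t))$.

For the last claim, write $\mathsf H=\nabla^2\Psi$ and $\mathsf D=-e^t\nabla^2S$, evaluated at $a(t)$. Implicit differentiation gives $a'=(\mathsf H+\mathsf D)^{-1}\nabla\Psi$, so
$$J'/J=-u^\top\mathsf D(\mathsf H+\mathsf D)^{-1}u. \tag{12}$$
At an equilibrium, (10) equals $-|\nabla\Psi|^{-1}(\mathsf H+\mathsf D-uu^\top\mathsf H)$. By the matrix determinant lemma, its determinant is $-|\nabla\Psi|^{-2}\det(\mathsf H+\mathsf D)\,J'/J$, which is positive. Its trace is negative, so the equilibrium is a sink. □

### A loss at the threshold

Multiplying $\Psi$ by a positive constant does not change (9), so assume $\mu L=1$. Then $\kappa>\kappa_*$ means $[2-\sqrt3,2+\sqrt3]\subset(\mu,L)$. Let
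$$D=\operatorname{diag}(2-\sqrt3,\;2+\sqrt3),\qquad v=v_0\Big(\sqrt{3\sqrt3+5},\;-\sqrt{3\sqrt3-5}\Big),$$
with $v_0>0$ chosen below. Direct calculation gives $|Dv|^2=v\cdot Dv=|v|^2/3$. Hence some reflection $\mathsf R$ sends $v$ to $-\sqrt3Dv$.

Set $H=2I+\sqrt3\,\mathsf R$ and $g=2(I-D)v$. Then $H$ is symmetric with eigenvalues $2\pm\sqrt3$, both entries of $g$ are positive, and
$$(D+H)v=g,\qquad g\cdot Dv=0.$$
Put $\bar a=D^{-1}g$ and $\alpha_j=D_{jj}\bar a_j^2$, choosing $v_0$ so that $\alpha_1+\alpha_2=1$. With $Q(a)=\frac12a^\top Da$, we have
$$\nabla Q(\bar a)=\nabla S(\bar a)=g,\qquad \nabla^2S(\bar a)=-D.$$

We now change the Hessian of $Q$ near $\bar a$. Define $H_\lambda$ by
$$(D+H_\lambda)^{-1}=(1-\lambda)(2D)^{-1}+\lambda(D+H)^{-1}.$$
Then $(D+H_\lambda)^{-1}g=(1-\lambda)\bar a/2+\lambda v$. Matrix inversion reverses order, so $H_\lambda$ has spectrum in $[2-\sqrt3,2+\sqrt3]$ for $0\le\lambda\le1$. By continuity, there is $A_0>1$ such that the spectrum stays in a compact subset of $(\mu,L)$ for $0\le\lambda\le A_0$.

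For small $\delta>0$, take a smooth nonincreasing function $\chi:[0,\infty)\to[0,1]$ with these properties:

* $\chi=1$ exactly on an interval $[0,t_0]$, where $t_0>0$;
* $\chi=0$ on $[\delta,\infty)$;
* $|t\chi'(t)|+|t^2\chi''(t)|\le\delta$.

A sufficiently slow cutoff in the variable $\log t$ has all three. For $A\in\{1,A_0\}$, define on the quadrant
$$\Psi_A(a)=Q(a)+\tfrac12(a-\bar a)^\top\big(H_{A\chi(|a-\bar a|)}-D\big)(a-\bar a),$$
and extend it evenly. On the quadrant it equals $Q$ outside the $\delta$-ball about $\bar a$, and
$$\nabla^2\Psi_A(a)=H_{A\chi(|a-\bar a|)}+O(\delta).$$
Here and below, implied constants do not depend on $\delta$. So $\Psi_A$ is smooth and admissible for small $\delta$.

### Part (a)

We correct $\Psi_1$ so that $J$ is constant on an interval and strictly decreasing elsewhere.

Since $g\cdot Dv=0$, the vector $v$ is tangent at $\bar a$ to the curve $\{|\nabla S|=|g|\}$. Parametrize that curve smoothly by $\Gamma$, with $\Gamma(0)=\bar a$ and $\Gamma'(0)=v$. Define
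$$p(t)=t\chi(|t|),\qquad \hat a(t)=e^{(t-p(t))/2}\,\Gamma(p(t)),$$
and the residual
$$\mathbf w(t)=e^t\nabla S(\hat a(t))-\nabla\Psi_1(\hat a(t)).$$

For a sufficiently large constant $C$ and $|t|\ge C\delta$, the point $\hat a(t)=e^{t/2}\bar a$ lies outside the $\delta$-ball, and $\mathbf w(t)=0$.

For $|t|\le C\delta$, write $\lambda=\chi(|t|)$. Then $p'=\lambda+O(\delta)$, so
$$\hat a'(t)=(1-\lambda)\bar a/2+\lambda v+O(\delta)=(D+H_\lambda)^{-1}g+O(\delta).$$
The first coordinate of this vector is bounded below by a positive constant. Hence $|\hat a(t)-\bar a|\asymp|t|$, and the bound on $t\chi'$ gives $\chi(|\hat a(t)-\bar a|)=\lambda+O(\delta)$. Therefore
$$\mathbf w'(t)=g-(D+H_\lambda)\hat a'(t)+O(\delta)=O(\delta).$$

We remove the residual with Whitney's extension theorem [16, Chapter VI], in the following form. Suppose a function $E$ and a vector field $\mathbf w$ on a closed planar set are bounded by $B$ and satisfy, for all points $a,\tilde a$ of the set,
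$$|\mathbf w(a)-\mathbf w(\tilde a)|\le B|a-\tilde a|,\qquad |E(a)-E(\tilde a)-\mathbf w(\tilde a)\cdot(a-\tilde a)|\le B|a-\tilde a|^2.$$
Then $E$ extends to the plane with an $O(B)$-Lipschitz gradient that agrees with $\mathbf w$ on the set.

Our set consists of the curve $\hat a$, its three images under reflections in the axes, and the origin. At $\hat a(t)$ we prescribe the vector $\mathbf w(t)$ and the value $\int_{-\infty}^t\mathbf w\cdot\hat a'$. We reflect these data to the other branches and prescribe zero at the origin.

The four branches are graphs of bounded slope and lie in separated cones. Any two points of the set are therefore joined within it by a path whose length is comparable to their distance. Along such a path, $\mathbf w$ is $O(\delta)$-Lipschitz and $dE=\mathbf w\cdot da$. Whitney's conditions thus hold with $B=O(\delta)$.

Average the extension $E$ over the reflections, and set $\Psi=\Psi_1+E$. For small $\delta$ this function is admissible, and $\nabla\Psi(\hat a(t))=e^t\nabla S(\hat a(t))$ for every $t$. So $a(t)=\hat a(t)$. Since $\nabla S$ is homogeneous of degree $-1$, we have $J(t)=|g|e^{-(t-p(t))/2}$. With $\tau_*=1/|g|$, the equilibrium condition is
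$$t\,\big(1-\chi(|t|)\big)=2\log(\tau/\tau_*).$$
The left side vanishes on $[-t_0,t_0]$ and is strictly increasing elsewhere. Each $\tau\ne\tau_*$ therefore gives exactly one solution $t(\tau)$. By Lemmas 10(i) and 11, the double limit is the increasing function $\phi(\tau)=\Psi(a(t(\tau)))$, and
$$\phi(\tau_*-)=\Psi(a(-t_0))<\Psi(a(t_0))=\phi(\tau_*+).$$

### Part (b)

Take $\Psi=\Psi_{A_0}$. Then $a(0)=\bar a$, and (12) gives
$$\frac{J'(0)}{J(0)}=-\frac{g\cdot D\big((1-A_0)\bar a/2+A_0v\big)}{|g|^2}=\frac{A_0-1}2>0.$$
For large $|t|$, however, $J(t)=|g|e^{-t/2}$. By Sard's theorem, $J$ has a regular value $1/\tau$ with at least three preimages. At the smallest and the largest of these, $J'<0$. Lemma 11 gives two sinks with different values of $\Psi$, and they persist for nearby $\tau$. Lemma 10(ii) now proves the probability bound.

It remains to obtain a ratio of order $\kappa$. Normalize $\mu=1$, take $\alpha_1=\alpha_2=1/2$ and $\tau=2$, and let
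$$\Psi(a)=\frac12(a_1^2+3a_2^2)+\frac K2\Big(\sqrt{a_1^2+9a_2^2}-\sqrt{18}\Big)_+^2,\qquad K=\frac{\kappa-3}9. \tag{13}$$
This function is admissible with $L=3+9K=\kappa$.

For a quadratic with Hessian $\operatorname{diag}(D_1,D_2)$, the equilibrium of (9) satisfies $a_j^2=(D_1+D_2)/D_j$. It is a sink by Lemma 11, since $J\propto e^{-t/2}$.

For $(D_1,D_2)=(1,3)$, this point has $a_1^2+9a_2^2=16<18$. The penalty vanishes near it, so it is a sink for (13), with $\phi_-=4$.

For $(D_1,D_2)=(1,9)$, the point has $a_1^2+9a_2^2=20>18$. Near it, the normalized gradient of (13) converges in $C^1$ to that of $\frac12(a_1^2+9a_2^2)$ as $K\to\infty$. By the implicit function theorem, (13) has a nearby sink for large $K$, with
$$\phi_+=(1+o(1))\,\frac K2\big(\sqrt{20}-\sqrt{18}\big)^2.$$
Both sinks persist for $\tau$ near $2$. Lemma 10(ii) applies to each, and $\phi_+/\phi_-\ge c_0\kappa$. □
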